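# Equidistant samples are optimal: the exact minimal risk of weighted trigonometric interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Chou, Rauhut and Ward computed the risk of weighted trigonometric interpolation for a random Fourier series sampled on an equidistant grid. We prove that, with matched weights and infinitely many features, their formula gives the smallest risk that any choice of $n$ samples allows. Equidistant points are the unique optimal design for every $n$, every decay rate $r>1/2$ and every noise level, and more generally for every completely monotone spectrum on the nonnegative frequencies. In the noiseless model, no design and no amount of overparameterization improves on classical trigonometric interpolation by more than a factor $\zeta(2r)$. We also find the exact minimal worst-case error. For real-valued series, including periodic Matérn processes, we show that equidistant points are asymptotically optimal within a factor $1+7\cdot 9^{-r}$.

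## 1. Introduction

Suppose a random periodic function $f(x)=\sum_k\theta_ke^{ikx}$ is observed at $n$ points and must be reconstructed with small expected squared $L_2$ error. Xie, Chou, Rauhut and Ward [19] study this problem for uncorrelated coefficients of variance proportional to $(k+1)^{-2r}$, $k\ge0$. They find the risk on the equidistant grid exactly. For $r\geq 1$, they show that a suitably weighted overparameterized interpolant beats every underparameterized least squares fit.

The grid is what makes their computation possible, since it diagonalizes all the matrices involved. Their formulas therefore describe one design, and they leave other sampling schemes open. This raises a more basic question:

> *What is the smallest generalization error that $n$ samples allow, and which points and which estimator achieve it?*

For fixed points the best estimator is classical. The difficulty is the optimization over the points. The risk involves the inverse of a dense covariance matrix, and it splits neither over pairs of points nor over the gaps between them.

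### 1.1. Main Contribution and Outline

We answer the question for the infinite series model of [19].

- **Exact optimality.** The equidistant design is the unique minimizer of the risk, simultaneously for all completely monotone spectra, all $n$ and all noise levels (Theorem 3.1). For Gaussian coefficients and noise, the lower bound also covers nonlinear, adaptive and randomized algorithms.
- **The limit of overparameterization.** Without noise, the minimal risk lies between $2/\zeta(2r)$ and $2$ times the spectral tail. We also give its exact asymptotic constant (Theorem 3.7).
- **Worst-case error.** The same design minimizes the worst-case error over the associated Hardy–Sobolev ball (Theorem 3.8).
- **Real-valued series.** For two-sided spectra with decay $|k|^{-2r}$, we determine the optimal asymptotic constant up to a factor $1+7\cdot9^{-r}$ (Theorem 4.1). We do not prove exact optimality in this case.

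The main proof removes the Fourier coefficients from the model one at a time. This writes the risk as a series whose terms depend on two aliasing errors, one measured with the spectrum and one with its square. The grid minimizes both, and log-convexity of the spectrum then shows that it minimizes every term.

Section 2 sets up the problem. Sections 3 and 4 treat one-sided and two-sided spectra, and Section 5 shows that a decay assumption is needed. The remaining proofs are in the appendices.

### 1.2. Previous work on Fourier models and optimal sampling

Exact risk formulas for Fourier features appear in [3, 19]. Bounds for minimum weighted norm interpolation are given in [12], and a comparison of equidistant, jittered and random points for isotropic coefficients in [20]. None of these works minimizes the risk of a decaying model over all designs.

That minimization is the integrated mean squared error design problem of kriging [16] and of average-case analysis [15]. Exact solutions are known for Brownian motion and the Ornstein–Uhlenbeck process [1, 15], where the Markov property reduces the problem to the gaps. We know of no published exact solution for a scale of processes of arbitrary smoothness.

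The standard lower bound for general processes is the Karhunen–Loève tail, which holds for arbitrary linear measurements. Point samples attain its order for power-law spectra [2, 15], and [6] proves a worst-case counterpart. The tail itself can be attained if the signal may be filtered before sampling [9]. Because this bound ignores aliasing, it cannot identify the best points. Lattices are compared with one another in [10].

For worst-case errors, equidistant nodes are known to be optimal, or asymptotically optimal, for various periodic and analytic classes [5, 13, 14, 21].

We use three ideas from elsewhere. Blaschke products are classical extremal functions for interpolation in Hardy spaces [7, 18], and the geometric case of Lemma 3.3 is of this type. The principle that one configuration can be optimal for a whole completely monotone cone is due to Cohn and Kumar [4], who treat pair energies. The eigenvalue count in Lemma 4.4 is a spectral flow argument in the spirit of flux insertion [11].

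## 2. Formulation

Let $I=\mathbb N_0$ or $I=\mathbb Z$, and let $w=(w_k)_{k\in I}$ be positive and summable.

**Definition 2.1 (Random Fourier series with spectrum $w$).** This is the series $f_\theta(x)=\sum_{k\in I}\theta_ke^{ikx}$, where the $\theta_k$ are centered and uncorrelated with $\mathbb E|\theta_k|^2=w_k$.

**Definition 2.2 (Completely monotone spectrum).** A summable sequence $(w_k)_{k\ge0}$ is *completely monotone* if $w_k=\int t^k\,d\rho(t)$ for a nonzero positive measure $\rho$ on $(0,1)$.

Products of completely monotone sequences are completely monotone. The main example is
$$(k+a)^{-s}=\frac1{\Gamma(s)}\int_0^\infty e^{-(k+a)u}u^{s-1}\,du,\qquad a>0,\ s>1 .$$
For $a=1$ and $s=2r$ this is the model of [19] with $D=\infty$, up to a normalizing constant.

A *design* is a tuple $X=(x_1,\dots,x_n)$ of points of $\mathbb R/2\pi\mathbb Z$. It is *equidistant* if it is a rotation of $\{2\pi j/n\}$. We observe $y_j=f_\theta(x_j)+\varepsilon_j$. The $\varepsilon_j$ are centered, have variance $\sigma^2\ge0$, and are uncorrelated with each other and with $\theta$. If $\sigma=0$, a repeated point gives no information, so we take the points distinct. Put
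$$z_j=e^{ix_j},\qquad v_k=(z_1^k,\dots,z_n^k)^T,\qquad K=\sigma^2\mathrm{Id}+\sum_kw_kv_kv_k^*,\qquad H=\sum_kw_k^2v_kv_k^* .$$

The best linear estimator of $\theta_k$ is $\hat\theta_k=w_kv_k^*K^{-1}y$. For $\sigma=0$ it is the interpolant of least weighted norm $\|\eta\|_w^2=\sum_k|\eta_k|^2/w_k$. In the model of [19] this is the weighted min-norm estimator with $q=r$ and all features. For $\sigma>0$ it is the corresponding ridge estimator. Its risk is
$$\operatorname{risk}(X)=\mathbb E\|\theta-\hat\theta\|_2^2=\sum_k\big(w_k-w_k^2v_k^*K^{-1}v_k\big)=\sum_kw_k-\operatorname{tr}(K^{-1}H).\tag{2.1}$$
We write $\operatorname{risk}_w$ when the spectrum varies. Adding points cannot increase the risk.

For $\sigma=0$, let $\mathcal N_w(X)=\{\eta:\|\eta\|_w\le1,\ \sum_k\eta_kv_k=0\}$. The number $1-w_kv_k^*K^{-1}v_k$ is the $k$th diagonal entry of the orthogonal projection of $\ell_2$ onto the kernel of $g\mapsto\sum_k\sqrt{w_k}\,g_kv_k$. Hence
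$$\operatorname{risk}_w(X)=\sum_k\ \sup_{\eta\in\mathcal N_w(X)}|\eta_k|^2\qquad(\sigma=0).\tag{2.2}$$

On an equidistant design, $v_k$ and $v_l$ are parallel if $k\equiv l \pmod n$ and orthogonal otherwise. So $v_k$ is an eigenvector of $K$ with eigenvalue $\sigma^2+n\sum_{l\equiv k}w_l$, and (2.1) becomes
$$\operatorname{risk}^{\rm eq}_n=\sum_kw_k-\sum_{k=0}^{n-1}\frac{\sum_{l\equiv k}w_l^2}{\sigma^2/n+\sum_{l\equiv k}w_l}.\tag{2.3}$$
For $\sigma=0$ and $w_k=(k+1)^{-2r}$, this is the formula of [19, Section 3] with $q=r$.

## 3. Optimal Designs for the Decaying Fourier Series Model

In this section $I=\mathbb N_0$. For a sequence $a$, the total weight of the higher aliases of frequency $m$ is
$$T_m(a)=\sum_{\nu\ge1}a_{m+\nu n}.$$

**Theorem 3.1 (Optimality of equidistant samples).** *Let $w$ be completely monotone, $n\ge1$ and $\sigma\ge0$. Every design $X$ of $n$ points satisfies*
$$\operatorname{risk}(X)\ge\operatorname{risk}^{\rm eq}_n,$$
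*with equality if and only if $X$ is equidistant.*

**Remark 3.2.** The bound holds for every linear estimator, and so for every number of features and every choice of weights. If the $\theta_k$ and $\varepsilon_j$ are independent circular Gaussians, it holds for every algorithm that takes $n$ samples. Indeed, even if the points are chosen adaptively or at random, the conditional law of $\theta$ is Gaussian with the covariance belonging to the realized design (see [17]). The expected squared error is thus at least $\mathbb E\operatorname{risk}(X)$. For $n\ge2$, independent uniform points are almost surely strictly worse than the grid.

*Proof of Theorem 3.1.* We use three lemmas, proved in Appendix A. The first says that no design aliases less than the grid.

**Lemma 3.3 (Aliasing inequality).** *For every design, $c\in\mathbb C^n$, $m\ge0$ and $t\in(0,1)$,*
$$\sum_{k\ge1}t^k|c^*v_{m+k}|^2\ge\frac{t^n}{1-t^n}\,|c^*v_m|^2.\tag{3.1}$$
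*Consequently, for every completely monotone $a$,*
$$\sum_{k>m}a_k|c^*v_k|^2\ge T_m(a)\,|c^*v_m|^2.\tag{3.2}$$
*If $X$ is not equidistant and $c^*v_m\ne0$, then equality holds in (3.1) for at most one $t$.*

Let $K_m=\sigma^2\mathrm{Id}+\sum_{k\ge m}w_kv_kv_k^*$. This matrix is positive definite: when $\sigma=0$, the vectors $v_m,\dots,v_{m+n-1}$ form a basis. Define
$$c_m=\frac{K_{m+1}^{-1}v_m}{v_m^*K_{m+1}^{-1}v_m},\qquad\Lambda_m=c_m^*K_{m+1}c_m,\qquad\Gamma_m=\sum_{k>m}w_k^2|c_m^*v_k|^2,$$
and
$$h_m(\Lambda,\Gamma)=\frac{w_m(\Lambda^2+\Gamma)}{\Lambda(\Lambda+w_m)}.$$

**Lemma 3.4 (Decomposition of the risk).** *For every design, $\operatorname{risk}(X)=\sum_{m\ge0}h_m(\Lambda_m,\Gamma_m)$.*

**Lemma 3.5 (Monotonicity).** *If $w$ is completely monotone, then $\Lambda\mapsto h_m(\Lambda,T_m(w^2))$ is strictly increasing on $[T_m(w),\infty)$.*

Since $c_m^*v_m=1$ and $\|v_m\|^2=n$, we have $\|c_m\|^2\ge1/n$. Both $w$ and $w^2$ are completely monotone, so (3.2) gives
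$$\Lambda_m\ge\frac{\sigma^2}n+T_m(w),\qquad\Gamma_m\ge T_m(w^2).\tag{3.3}$$
For an equidistant design, $c_m=v_m/n$ and both are equalities.

The function $h_m$ is strictly increasing in $\Gamma$. Together with Lemma 3.5, this yields
$$h_m(\Lambda_m,\Gamma_m)\ge h_m\big(\Lambda_m,T_m(w^2)\big)\ge h_m\Big(\frac{\sigma^2}n+T_m(w),\,T_m(w^2)\Big).$$
Summing over $m$ and applying Lemma 3.4 to both designs proves the inequality.

Now suppose that equality holds and $X$ is not equidistant. Then both parts of (3.3) are equalities for $m=0$. So (3.1), with $c=c_0$ and $m=0$, is an equality for $\rho$-almost every $t$ and for $\rho_2$-almost every $t$. Here $\rho_2$ is the image of $\rho\otimes\rho$ under multiplication, which represents $w^2$.

By Lemma 3.3, $\rho$ and $\rho_2$ are concentrated at the same point $t_0\in(0,1)$. But if $\rho$ is concentrated at $t_0$, then $\rho_2$ is concentrated at $t_0^2\neq t_0$. This is a contradiction. ∎

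**Remark 3.6.** The grid is also optimal for each of the first $n$ coefficients separately. Indeed, $\mathbb E|\theta_m-\hat\theta_m|^2=w_m\Lambda/(w_m+\Lambda)$, where $\Lambda$ is the minimum of $c^*(K-w_mv_mv_m^*)c$ subject to $c^*v_m=1$. By (3.2), $\Lambda\ge\sigma^2/n+T_m(w)$, and the grid attains this value when $m<n$.

### 3.1. Asymptotic Rate and the Limit of Overparameterization

Let $\operatorname{tail}_n=\sum_{k\ge n}w_k$. This is the minimal risk of linear recovery from $n$ arbitrary linear measurements. Classical trigonometric interpolation, with $n$ features on the grid, has risk $2\operatorname{tail}_n$. For $r\ge1$ that is the best underparameterized risk on the grid [19, Section 4].

**Theorem 3.7 (Size of the minimal risk).** *Let $w_k=(k+1)^{-2r}$ with $r>1/2$, and let $\sigma=0$. For every $n$,*
$$\frac2{\zeta(2r)}\operatorname{tail}_n\le\min_X\operatorname{risk}(X)<2\operatorname{tail}_n .$$
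*Moreover, with $\zeta(s,x)=\sum_{\nu\ge0}(x+\nu)^{-s}$,*
$$\lim_{n\to\infty}n^{2r-1}\min_X\operatorname{risk}(X)=\int_0^1\Big(\zeta(2r,x)-\frac{\zeta(4r,x)}{\zeta(2r,x)}\Big)\,dx .$$

The proof is in Appendix B. Overparameterization thus always helps, but the gain over classical interpolation is at most a factor $\zeta(2r)$, even if the points are optimized too. For large $r$, point samples lose a factor close to $2$ against general linear measurements.

### 3.2. Worst-Case Error

Let $\sigma=0$, and replace the random model by the ball $\|\theta\|_w\le1$. The smallest worst-case squared $L_2$ error of any algorithm using $X$ is
$$\operatorname{wce}(X)=\sup_{\eta\in\mathcal N_w(X)}\|\eta\|_2^2,$$
and weighted min-norm interpolation attains it [17].

**Theorem 3.8 (Exact minimal worst-case error).** *Let $w$ be completely monotone, and let $\lambda_*$ be the unique solution in $(w_n,w_0)$ of*
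$$\sum_{\nu\ge0}\frac{w_{\nu n}}{\lambda-w_{\nu n}}=0 .$$
*Every design of $n$ points has $\operatorname{wce}(X)\ge\lambda_*$, and equidistant designs attain this value.*

The proof is in Appendix B. For $w_k=(k+1)^{-2r}$, the theorem gives the exact $L_2$ sampling numbers $\sqrt{\lambda_*}$ of the Hardy–Sobolev space of any real order $r>1/2$, for samples on the circle.

## 4. Risk Analysis for Real-Valued Series

Now let $I=\mathbb Z$, $\sigma=0$ and $s=2r>1$, and assume that $|k|^sw_k\to1$ as $|k|\to\infty$. The risk depends only on the covariance, so this covers real stationary processes such as the periodic Matérn process, $w_k=(a^2+k^2)^{-r}$. Put
$$S(t)=t^s+(1-t)^s,\qquad Z_s(t)=\sum_{\nu\in\mathbb Z}|t+\nu|^{-s},$$
and define
$$C_{\rm eq}=\int_0^1\Big(Z_s-\frac{Z_{2s}}{Z_s}\Big)dt,\qquad C_{\rm low}=\int_0^1\frac{2\,dt}{S(t)}+\frac2{s-1},\qquad C_{\rm opt}=\liminf_{n\to\infty}\,n^{s-1}\inf_X\operatorname{risk}(X).$$

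**Theorem 4.1 (Minimal risk for two-sided spectra).** *For every $r>1/2$, we have $n^{2r-1}\operatorname{risk}^{\rm eq}_n\to C_{\rm eq}$ and*
$$C_{\rm low}\le C_{\rm opt}\le C_{\rm eq}\le(1+7\cdot9^{-r})\,C_{\rm opt}.$$

**Remark 4.2.** For the Matérn-$5/2$ process ($r=3$), no sequence of designs improves asymptotically on the grid by as much as one percent. The Karhunen–Loève bound gives only $C_{\rm opt}\ge 2^s/(s-1)$. Substituting $t=(1+u/s)/2$ in $C_{\rm low}$ and using dominated convergence, we obtain from the theorem
$$\lim_{r\to\infty}\frac{C_{\rm opt}}{2^s/(s-1)}=\frac12\int_{\mathbb R}\frac{du}{\cosh u}=\frac\pi2 .$$
So the price of point samples, compared with general linear measurements, tends to exactly $\pi/2$.

*Proof of Theorem 4.1.* We prove the lower bound here. The elementary estimates of the constants are in Appendix B, and the lemmas are proved in Appendix A.

Fix a design of $n$ points. For $\tau\in(0,1)$, consider the shifted spectrum
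$$u_k=\xi_k^{-s},\qquad\xi_k=|k+\tau|/n .$$

**Lemma 4.3 (Reduction to shifted spectra).** *Suppose that $\int_0^1\operatorname{risk}_u(X)\,d\tau\ge nC$ for all $n$ and all designs of $n$ points. Then $C_{\rm opt}\ge C$.*

From now on $K$ and $H$ refer to $u$. Split $K=K_++K_-$ into the sums over $k\ge0$ and $k<0$. Both parts are positive definite and real-analytic in $\tau$.

By Rellich's theorem, a real-analytic family of Hermitian matrices on an interval has real-analytic eigenvalues and orthonormal eigenvectors [8, Chapter II, §6]. Applying it to $K_-^{-1/2}K_+K_-^{-1/2}$ gives an analytic basis $c_1,\dots,c_n$, orthogonal for both $K_+$ and $K_-$, with
$$K_+c_i=\lambda_iK_-c_i,\qquad\lambda_i=\Big(\frac{1-t_i}{t_i}\Big)^s,\qquad t_i\in(0,1).$$
Define
$$P_{ik}=\frac{u_k|c_i^*v_k|^2}{c_i^*K_\pm c_i},$$
with the sign $+$ for $k\ge0$ and $-$ for $k<0$. Then $\sum_{k\ge0}P_{ik}=\sum_{k<0}P_{ik}=1$.

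Put $g(t)=(1-t)^s/S(t)$. Since $c_i^*K_+c_i/c_i^*Kc_i=g(t_i)$ and $c_i^*K_-c_i/c_i^*Kc_i=g(1-t_i)$,
$$\operatorname{tr}(K^{-1}H)=\sum_i\frac{c_i^*Hc_i}{c_i^*Kc_i}=\sum_i\Big(g(t_i)\sum_{k\ge0}P_{ik}u_k+g(1-t_i)\sum_{k<0}P_{ik}u_k\Big).\tag{4.1}$$

The sequences $(u_k)_{k\ge0}$ and $(u_{-1-k})_{k\ge0}$ are completely monotone. Apply (3.2) to the first with the design $X$, and to the second with the design $-X$. With
$$T(\xi)=\sum_{\nu\ge1}(\xi+\nu)^{-s},\qquad\kappa(\xi)=\frac{T(\xi)}{\xi^{-s}+T(\xi)},$$
this gives
$$\sum_iP_{ik}=u_kv_k^*K_\pm^{-1}v_k=\max_{c\neq0}\frac{u_k|c^*v_k|^2}{c^*K_\pm c}\le1-\kappa(\xi_k).\tag{4.2}$$

A second constraint on $P$ arises because exactly one frequency changes sign per unit shift of $\tau$.

**Lemma 4.4 (Spectral flow).** *Let $\alpha\in C^1[0,1]$ be nonnegative with $\alpha(0)=\alpha(1)=0$, and put $F(\tau)=\sum_i\alpha(t_i)\sum_{k\in\mathbb Z}P_{ik}/\xi_k$. Then*
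$$\int_0^1F(\tau)\,d\tau=nA,\qquad\text{where } A=\int_0^1\frac{\alpha(t)}{t(1-t)}\,dt .$$

We combine the constraints using the multipliers
$$\alpha(t)=s\int_0^t\frac{(1-y)^s-y^s}{S(y)^2}\,dy,\qquad\beta(t)=s\int_t^1\frac{y^{s-1}+(1-y)^{s-1}}{S(y)^2}\,dy,\qquad B=\beta(0).$$
They satisfy $\alpha(1-t)=\alpha(t)\ge0$ and $\beta(t)+\beta(1-t)=B$. For $\xi>0$ set
$$\Phi(\xi,t)=g(t)\xi^{-s}+\frac{\alpha(t)}\xi-\beta(t),\qquad\Psi(\xi)=\max_{0\le t\le1}\Phi(\xi,t).$$

**Lemma 4.5 (Properties of $\Psi$).** *We have $\Psi(\xi)\ge\max\{0,\xi^{-s}-B\}$, and $\Psi(\xi)=0$ for $\xi\ge1$. The function $\xi^{-s}-\Psi(\xi)$ is bounded, and*
$$2\int_0^\infty\big(\xi^{-s}-\Psi(\xi)\big)\,d\xi=C_{\rm low}-A+B .$$

By (4.1), the symmetries of $\alpha$ and $\beta$, and then (4.2),
$$\begin{aligned}\operatorname{tr}(K^{-1}H)+F-nB&=\sum_i\Big(\sum_{k\ge0}P_{ik}\Phi(\xi_k,t_i)+\sum_{k<0}P_{ik}\Phi(\xi_k,1-t_i)\Big)\\&\le\sum_k\big(1-\kappa(\xi_k)\big)\Psi(\xi_k).\end{aligned}$$
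Thus $\operatorname{risk}_u(X)\ge\sum_k\varphi(\xi_k)+F-nB$, where $\varphi=\xi^{-s}-\Psi+\kappa\Psi$ is integrable on $(0,\infty)$.

Integrate over $\tau$, using $\int_0^1\sum_k\varphi(\xi_k)\,d\tau=2n\int_0^\infty\varphi$. By Lemmas 4.4 and 4.5, the constants $A$ and $B$ cancel. Lemma 4.3 then gives
$$C_{\rm opt}\ge C_{\rm low}+2\int_0^1\kappa(\xi)\Psi(\xi)\,d\xi\ge C_{\rm low}.\tag{4.3}$$
Appendix B derives the remaining assertions from (4.3). ∎

## 5. Discussion on Necessity of Decay

Rotation invariance and a decreasing spectrum do not suffice to make the grid optimal. For $r\le1/2$, the model of [19] has to be truncated to $D$ terms. Take $D=3$, $n=2$, $\sigma=0$ and the points $\pm x$ with $0<x\le\pi/2$. The coefficient vectors of the polynomials vanishing there are the multiples of $(1,-2\cos x,1)$. By (2.2),
$$\operatorname{risk}=\frac{2+a}{1+3^{2r}+2^{2r}a},\qquad a=4\cos^2x .$$
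The derivative in $a$ has the sign of $1+3^{2r}-2\cdot2^{2r}$. The equidistant pair, $a=0$, is therefore the best design for $r>1/2$ and the *worst* design for $0<r<1/2$. The change occurs at the same exponent at which Theorem 3.1 begins to apply.

## 6. Conclusion and Outlook

For the infinite random Fourier series of [19], weighted interpolation on the grid is optimal among all designs, at every sample size and every smoothness. Formula (2.3) is thus the exact minimal risk of the problem. The proof uses only that $w$ and $w^2$ satisfy the aliasing inequality and that $w$ is log-convex.

Two questions remain open here. We expect $C_{\rm opt}=C_{\rm eq}$ for all $r>1/2$, but our argument accounts exactly only for the two largest weights in each alias class, which leaves the factor $1+7\cdot9^{-r}$. Also, truncation destroys complete monotonicity, so Theorem 3.1 does not cover finite $D$.

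## Appendix A. Proof of Lemmas

*Proof of Lemma 3.3.* The function
$$B_t(z)=\prod_{j=1}^n\frac{1-\bar z_jz}{1-t\bar z_jz}=1+\sum_{k\ge1}b_kz^k$$
is holomorphic in $|z|<1/t$ and vanishes at every $z_j$. On the circle $|z|=t^{-1/2}$ we have $|1-t\bar z_jz|^2=t|1-\bar z_jz|^2$, so $|B_t|^2=t^{-n}$ there. By Parseval's identity,
$$\sum_{k\ge1}|b_k|^2t^{-k}=t^{-n}-1 .$$
Write $\mu_k=c^*v_{m+k}$, and let $c^{(j)}$ be the entries of $c$. Then
$$\mu_0+\sum_{k\ge1}b_k\mu_k=\sum_j\overline{c^{(j)}}\,z_j^mB_t(z_j)=0 .$$
Cauchy–Schwarz gives $|\mu_0|^2\le(t^{-n}-1)\sum_{k\ge1}t^k|\mu_k|^2$, which is (3.1). Multiplying by $t^m$ and integrating against the measure representing $a$ gives (3.2).

Equality in Cauchy–Schwarz forces $\mu_k=-\mu_0\bar b_kt^{-k}/(t^{-n}-1)$ for all $k\geq1$. Let $p_k=\sum_jz_j^k$. If $p_1=\dots=p_{n-1}=0$, Newton's identities show that $\prod_j(z-z_j)=z^n-\text{const}$, so $X$ is equidistant.

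Otherwise let $l<n$ be the first index with $p_l\ne0$. From $\log B_t(z)=-\sum_{k\ge1}(1-t^k)\bar p_kz^k/k$ we get $b_l=-(1-t^l)\bar p_l/l$. Equality therefore requires
$$\frac{\mu_l}{\mu_0}=\frac{p_l}l\cdot\frac{t^{-l}-1}{t^{-n}-1}.$$
The last factor is strictly increasing in $t$, so at most one $t$ is possible. ∎

*Proof of Lemma 3.4.* Let $H_m=\sum_{k\ge m}w_k^2v_kv_k^*$ and $R_m=\sum_{k\ge m}w_k-\operatorname{tr}(K_m^{-1}H_m)$. Then $R_0=\operatorname{risk}(X)$. For $k\ge m$ we have $0\le w_kv_k^*K_m^{-1}v_k\le1$, so $0\le R_m\le\sum_{k\ge m}w_k\to0$.

Note that $\Lambda_m=1/(v_m^*K_{m+1}^{-1}v_m)$. The Sherman–Morrison formula gives
$$K_m^{-1}=K_{m+1}^{-1}-\frac{w_m\,c_mc_m^*}{\Lambda_m(\Lambda_m+w_m)},\qquad v_m^*K_m^{-1}v_m=\frac1{\Lambda_m+w_m}.$$
Since $H_m=w_m^2v_mv_m^*+H_{m+1}$ and $c_m^*H_{m+1}c_m=\Gamma_m$,
$$R_m-R_{m+1}=w_m-\frac{w_m^2}{\Lambda_m+w_m}+\frac{w_m\Gamma_m}{\Lambda_m(\Lambda_m+w_m)}=h_m(\Lambda_m,\Gamma_m).$$
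Summing over $m$ finishes the proof. ∎

*Proof of Lemma 3.5.* Put $a_\nu=w_{m+\nu n}$, $L=\sum_{\nu\ge1}a_\nu$ and $G=\sum_{\nu\ge1}a_\nu^2$. The derivative $\partial_\Lambda h_m(\Lambda,G)$ has the sign of
$$Q(\Lambda)=a_0\Lambda^2-2G\Lambda-a_0G .$$
As $Q(0)<0$, this quadratic has exactly one positive root, and it suffices to show $Q(L)\ge0$. We have $L^2-G=2\sum_{i,j\ge1}a_ja_{i+j}$, and therefore
$$Q(L)=2\sum_{i,j\ge1}a_j\,(a_0a_{i+j}-a_ia_j).$$
Each bracket is nonnegative, because
$$a_0a_{i+j}-a_ia_j=\frac12\iint(t^{in}-y^{in})(t^{jn}-y^{jn})\,(ty)^m\,d\rho(t)\,d\rho(y).\qquad∎$$

*Proof of Lemma 4.3.* Fix $\delta>0$ and put $\tilde u_k=|k+\tau|^{-s}$. There is a constant $C_\delta$ such that $1/w_k\le(1+\delta)/\tilde u_k+C_\delta$ for all $k$ and all $\tau\in(0,1)$. Choose an integer $N$ with $C_\delta(1+2\zeta(s))(2/N)^s\le\delta$. Enlarge a given design $X$ of $n$ points to a design $X'$ of $n+N$ points that contains $\{2\pi j/N\}$.

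Let $\eta\in\mathcal N_{\tilde u}(X')$. Then $\eta$ sums to zero over each residue class modulo $N$. Each class contains exactly one $k$ with $k+\tau\in[-N/2,N/2)$. The other indices in the class have $\tilde u_k\le(2/N)^s$, and their $\tilde u_k$ sum to at most $2\zeta(s)(2/N)^s$.

Expressing the exceptional coefficient through the others and applying Cauchy–Schwarz gives $\|\eta\|_2^2\le(1+2\zeta(s))(2/N)^s$. Hence $\|\eta\|_w^2\le1+2\delta$, and (2.2) yields
$$\operatorname{risk}_w(X)\ge\operatorname{risk}_w(X')\ge\frac{\operatorname{risk}_{\tilde u}(X')}{1+2\delta}.$$
The risk is homogeneous of degree one in the spectrum. Averaging over $\tau$ therefore gives $\operatorname{risk}_w(X)\ge C(n+N)^{1-s}/(1+2\delta)$. Let $n\to\infty$ and then $\delta\to0$. ∎

*Proof of Lemma 4.4.* The derivative of $u_k$ in $\tau$ is $-su_k/(n\xi_k)$ for $k\ge0$ and $+su_k/(n\xi_k)$ for $k<0$. Differentiating the eigenvalue equation gives
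$$(\log\lambda_i)'=\frac{c_i^*K_+'c_i}{c_i^*K_+c_i}-\frac{c_i^*K_-'c_i}{c_i^*K_-c_i}=-\frac sn\sum_k\frac{P_{ik}}{\xi_k}.$$
Also $(\log\lambda_i)'=-s\,t_i'/(t_i(1-t_i))$. With $\mathcal A(t)=\int_0^t\frac{\alpha(y)}{y(1-y)}\,dy$, which is continuous on $[0,1]$, we obtain
$$F=n\,\frac d{d\tau}\sum_i\mathcal A(t_i).$$

It remains to find the limits of the $t_i$ at both endpoints. Let $M_\pm=\sum_{k\ge1}(k/n)^{-s}v_{\pm k}v_{\pm k}^*$. Let $E=v_0^\perp$, let $\Pi$ be the orthogonal projection onto $E$, and let $M_\pm^E$ be the compressions of $M_\pm$ to $E$.

As $\tau\downarrow0$, we have $K_-\to M_-$ and $K_+=u_0v_0v_0^*+M_++o(1)$ with $u_0\to\infty$. By Sherman–Morrison, $K_+^{-1}\to(M_+^E)^{-1}\Pi$. The numbers $1/\lambda_i$ are the eigenvalues of $K_+^{-1}K_-$. So one $\lambda_i$ tends to $\infty$, and the others tend to the $n-1$ eigenvalues of $(M_-^E)^{-1}M_+^E$.

As $\tau\uparrow1$, conjugate by $U=\operatorname{diag}(z_j)$, which maps $v_k$ to $v_{k+1}$. Then $UK_+U^*\to M_+$ and $UK_-U^*=u_{-1}v_0v_0^*+M_-+o(1)$ with $u_{-1}\to\infty$. So one $\lambda_i$ tends to $0$, and the others tend to the same $n-1$ eigenvalues.

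The two limiting multisets $\{t_i\}$ thus differ only in that $0$ is replaced by $1$. Hence $\int_0^1F\,d\tau=n(\mathcal A(1)-\mathcal A(0))=nA$. ∎

*Proof of Lemma 4.5.* Write $\bar t=1-t$. Since $g'(t)=-s(t\bar t)^{s-1}/S(t)^2$,
$$\frac{\xi S(t)^2}{s}\,\partial_t\Phi(\xi,t)=-(t\bar t)^{s-1}\xi^{1-s}+\bar t^{\,s}-t^s+\xi\,(t^{s-1}+\bar t^{\,s-1}).$$
For $0<t<1$, the right side is strictly increasing in $\xi$ and vanishes at $\xi=t$. So $\partial_t\Phi$ has the sign of $\xi-t$, and the maximum is attained at $t=\min\{\xi,1\}$.

We have $\Phi(\xi,1)=0$ and $\Phi(\xi,0)=\xi^{-s}-B$, which gives the first two assertions. For $\xi<1$,
$$\xi^{-s}-\Psi(\xi)=\frac1{S(\xi)}-\frac{\alpha(\xi)}\xi+\beta(\xi),$$
which is bounded. By symmetry, $\int_0^1\alpha(\xi)\,d\xi/\xi=A/2$ and $\int_0^1\beta=B/2$. Adding $\int_1^\infty\xi^{-s}d\xi=1/(s-1)$ gives the stated integral. ∎

## Appendix B. Proof of Theorems

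*Proof of Theorem 3.7.* By Theorem 3.1, the minimum is (2.3). With $T_k=T_k(w)$, it can be written as
$$\operatorname{risk}_n^{\rm eq}=\sum_{k=0}^{n-1}\Big(2T_k-\frac{T_k^2+T_k(w^2)}{w_k+T_k}\Big).\tag{B.1}$$
Since $\sum_{k<n}T_k=\operatorname{tail}_n$, the upper bound follows. Since $T_k(w^2)\le T_k^2$, the $k$th term is at least $2T_k/(1+T_k/w_k)$. For $k<n$,
$$1+\frac{T_k}{w_k}=\sum_{\nu\ge0}\Big(\frac{k+1}{k+1+\nu n}\Big)^{2r}\le\zeta(2r),$$
which gives the lower bound.

Finally, the $k$th term of (B.1) is $n^{-2r}$ times the stated integrand at $x=(k+1)/n$. The form (B.1) shows that the integrand extends continuously to $x=0$, so the Riemann sums converge. ∎

*Proof of Theorem 3.8.* The sequence $w$ is strictly decreasing. The function $\phi(\lambda)=\sum_{\nu\ge0}w_{\nu n}/(\lambda-w_{\nu n})$ decreases strictly from $+\infty$ to $-\infty$ on $(w_n,w_0)$, so $\lambda_*$ is well defined.

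*Upper bound.* By rotation invariance, take $X=\{2\pi j/n\}$. Let $\eta\in\mathcal N_w(X)$, fix $0\le k<n$, and put $d_\nu=\eta_{k+\nu n}$. Then $d_0=-\sum_{\nu\ge1}d_\nu$. Cauchy–Schwarz and $\phi(\lambda_*)=0$ give
$$|d_0|^2\le\frac{w_0}{w_0-\lambda_*}\sum_{\nu\ge1}\Big(\frac{\lambda_*}{w_{\nu n}}-1\Big)|d_\nu|^2 .$$
Rearranging,
$$\sum_{\nu\ge0}|d_\nu|^2\le\lambda_*\sum_{\nu\ge0}\frac{|d_\nu|^2}{w_{\nu n}}\le\lambda_*\sum_{\nu\ge0}\frac{|d_\nu|^2}{w_{k+\nu n}} .$$
Summing over $k$ shows $\operatorname{wce}(X)\le\lambda_*$.

*Lower bound.* Suppose some design has $\operatorname{wce}(X)<\lambda_*$. Choose $\lambda$ with $\max\{\operatorname{wce}(X),w_n\}<\lambda<\lambda_*$. Let $M$ be the number of indices with $w_k\ge\lambda$, so that $1\le M\le n$. For $k\ge M$ put $a_k=w_k/(\lambda-w_k)$, and let $W=\sum_{k\ge M}a_kv_kv_k^*$, which is positive definite.

The vectors $v_0,\dots,v_{M-1}$ are independent. Let $c$ minimize $e=c^*Wc$ subject to $v_0^*c=1$ and $v_k^*c=0$ for $0<k<M$. Then $Wc=\sum_{k<M}\eta_kv_k$ for some multipliers $\eta_k$, and pairing with $c$ gives $\eta_0=e>0$. Set $\eta_k=-a_kv_k^*c$ for $k\ge M$. Then $\sum_k\eta_kv_k=0$ and $\|\eta\|_w<\infty$.

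Since $\operatorname{wce}(X)<\lambda$, we have $\|\eta\|_2^2\le\lambda\|\eta\|_w^2$. Thus
$$e=\sum_{k\ge M}\Big(\frac\lambda{w_k}-1\Big)|\eta_k|^2\ge\sum_{k<M}\Big(1-\frac\lambda{w_k}\Big)|\eta_k|^2\ge\Big(1-\frac\lambda{w_0}\Big)e^2,$$
so $e\le w_0/(w_0-\lambda)$.

On the other hand, every power $w^j$ is completely monotone. Using $v_k^*c=0$ for $0<k<M$ and then (3.2),
$$e=\sum_{j\ge1}\lambda^{-j}\sum_{k\ge1}w_k^j|c^*v_k|^2\ge\sum_{j\ge1}\lambda^{-j}T_0(w^j)=\sum_{\nu\ge1}\frac{w_{\nu n}}{\lambda-w_{\nu n}}.$$
The two bounds give $\phi(\lambda)\le0$, which contradicts $\lambda<\lambda_*$. ∎

*Completion of the proof of Theorem 4.1.* In (2.3), the residue class of $k\in(-n/2,n/2]$ contributes
$$\sum_{l\equiv k}w_l-\frac{\sum_{l\equiv k}w_l^2}{\sum_{l\equiv k}w_l}\le2\sum_{\nu\ne0}w_{k+\nu n}=O(n^{-s}),$$
uniformly in $k$. If $k/n\to t\ne0$, then $n^s$ times this contribution tends to $Z_s(t)-Z_{2s}(t)/Z_s(t)$. Dominated convergence gives $n^{s-1}\operatorname{risk}_n^{\rm eq}\to C_{\rm eq}$, and hence $C_{\rm opt}\le C_{\rm eq}$.

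For $t\in(0,1)$, put $a=t^{-s}$, $b=(1-t)^{-s}$ and $e=T(t)+T(1-t)$. Then
$$Z_s-\frac{Z_{2s}}{Z_s}\le a+b+e-\frac{a^2+b^2}{a+b+e}\le\frac{2ab}{a+b}+2e=\frac2{S(t)}+2e .$$
Since $\int_0^1T=1/(s-1)$, this shows $C_{\rm eq}\le C_{\rm low}+2\int_0^1T$. Combining with (4.3) and $\Psi\ge\max\{0,\xi^{-s}-B\}$,
$$C_{\rm eq}-C_{\rm opt}\le2\int_0^1(T-\kappa\Psi)\,d\xi\le2\int_0^1T\,\min\{1,(B+T)\xi^s\}\,d\xi.\tag{B.2}$$
Also, $S(t)\le2\max\{t,1-t\}^s$ implies $C_{\rm low}\ge2^s/(s-1)$.

If $s\le2$, the right side of (B.2) is at most $2/(s-1)\le2^{1-s}C_{\rm low}\le7\cdot3^{-s}C_{\rm low}$.

Now let $s>2$. The interval $[1/2,1]$ contributes at most
$$2\int_{3/2}^\infty\xi^{-s}d\xi=3\cdot3^{-s}\frac{2^s}{s-1}\le3\cdot3^{-s}C_{\rm low}.$$
For $\xi\le1/2$, comparison with an integral gives $T(\xi)\le\frac52(1+\xi)^{-s}$. The inequality $t^{s-1}+(1-t)^{s-1}\le2S(t)$ gives $B\le s\int_0^12/S$. As $T\le\zeta(s)\le2s/(s-1)$, it follows that $B+T\le sC_{\rm low}$. Substituting $y=\xi/(1+\xi)$, the interval $[0,1/2]$ therefore contributes at most
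$$5s\,C_{\rm low}\int_0^{1/2}\Big(\frac\xi{1+\xi}\Big)^sd\xi\le5s\,C_{\rm low}\cdot\frac94\int_0^{1/3}y^s\,dy\le\frac{15}4\,3^{-s}C_{\rm low}.$$

In both cases $C_{\rm eq}-C_{\rm opt}\le7\cdot3^{-s}C_{\rm low}\le7\cdot9^{-r}C_{\rm opt}$. ∎
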